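# Stochastic Task Networks

Claude

*Autonomous unpublished manuscript*

## Optimal Release-Times in Subcubic Time, and Faster for Random Durations

**Abstract.** Planned release-times keep the realized start-times in a stochastic task network within a tolerance $w$ of the plan. Mountakis, Klos and Witteveen showed that optimal release-times for $n$ tasks and $m$ sampled scenarios can be found in time $O(n^2m)$. We improve this bound with no restriction on the network, and state the results here for $m=n$, where it is cubic. Suppose that scenarios are drawn independently, that each duration has hazard rate at most $\lambda$ given the earlier ones, and that $\lambda w\le n^{o(1)}$. Then we find the optimal release-times and start-times in expected time $n^{9/4+o(1)}$. This is the time of one matrix multiplication, and Boolean matrix multiplication reduces to this case. If instead the conditional densities are known and at most $\phi$, with $\phi w\le n^{o(1)}$, the expected time is $O(n^{2.465})$. For arbitrary samples and tolerances, we find the optimum in time $O(n^{2.589})$, and feasible release-times within $\varepsilon w$ of the optimal ones in time $O(n^{2.396}/\varepsilon)$.

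**Keywords:** Activity network · Stochastic scheduling · Solution robustness · Matrix multiplication

## 1 Introduction

In a *stochastic task network*, $n$ tasks with random durations are ordered by the arcs of a directed acyclic graph $G(V,E)$. The model goes back to PERT [11]. If each task starts as soon as its predecessors finish, its start-time is hard to predict. Mountakis, Klos and Witteveen [13] therefore give each task a *planned release-time*, before which it is not allowed to start. They require that in each of $m$ sampled scenarios, every task starts at most $w$ time-units after its release-time. Their main result is a dynamic program that finds optimal release-times, and the resulting start-times, in time $O(nm\delta)\subseteq O(n^2m)$, where $\delta$ is the maximum in-degree. We know of no later improvement.

That algorithm inspects every arc in every scenario. To see why this can be wasteful, consider an inspection that waits for four crews, with $w=2$ days (Fig. 1). The latest finish-time in the sample is 15, so the inspection is released at time 13, and only four of the twelve finish-times remain relevant. In each scenario we can count the crews that finish during day 13, day 14 and day 15, and look only at the last day with a positive count. Here this leaves at most one crew. Such counts can be obtained for many tasks and scenarios at once by multiplying two matrices.

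| | Scenario 1 | Scenario 2 | Scenario 3 |
|---|---|---|---|
| Plumbing finishes | 9.4 | 15.0 | 11.2 |
| Wiring finishes | 12.1 | 10.3 | 12.5 |
| Heating finishes | 13.6 | 11.8 | 10.9 |
| Glazing finishes | 14.2 | 13.1 | 9.7 |
| Inspection starts | 14.2 | 15.0 | 13.0 |

**Fig. 1.** A task with four predecessors and release-time 13.

In a large network, different tasks have different relevant days, many predecessors may finish on the same day, and finish-times depend on each other across both tasks and scenarios. This leads to our question:

> Can optimal release-times be found without inspecting every arc in every scenario?

They can, with the running times in Table 1. The first two rows give expected times for independently drawn scenarios. Durations within a scenario may be correlated, and the assumptions concern each duration given the earlier ones (see Sect. 2). The other rows are worst-case bounds.

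**Table 1.** Running times. The bound of [13] is $O(n^3)$ for $m=n$ and $O(mn^2)$ in general.

| Assumption | Output | $m=n$ | $m=n^k$, fixed $k\ge1$ |
|---|---|---|---|
| Hazard rate $\le\lambda$, $\lambda w\le n^{o(1)}$ | optimal | $n^{9/4+o(1)}$ | $mn^{1+1/(4k)+o(1)}$ |
| Known density $\le\phi$, $\phi w\le n^{o(1)}$ | optimal | $O(n^{2.465})$ | $mn^{4/3+1/(6k)+o(1)}$ |
| Integer data, $w\le n^{o(1)}$ | optimal | $n^{9/4+o(1)}$ | $mn^{1+1/(4k)+o(1)}$ |
| None | optimal | $O(n^{2.589})$ | $mn^{3/2+1/(8k)+o(1)}$ |
| None | feasible, within $\varepsilon w$ | $O(n^{2.396}/\varepsilon)$ | $mn^{4/3+1/(9k)+o(1)}/\varepsilon$ |

These bounds use the recent advances in matrix multiplication [14,17] and are asymptotic. They help on networks with many arcs; with $O(n)$ arcs the dynamic program already takes linear time. For hazard rate at most $\lambda$ and a tight tolerance, $2\lambda w\le\ln m$, we also give an elementary algorithm whose expected time is linear in the input size, up to logarithmic factors.

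The closest algorithmic work concerns node-weighted shortest paths [1,7], which rest on the *Boolean min-plus product* of a 0/1 matrix and a real matrix. The method used there has exponent $2.589$ with the current bounds for rectangular multiplication. The more general min–max product has exponent $21/8-c$ for some $c>0$ [18]. Our fourth row combines the method of [1,7] with the classical recursion for transitive closure [9], and serves as the baseline that known techniques provide. The other rows go below it by using the stability constraint, which confines the relevant finish-times to a short window.

Several ingredients have earlier counterparts. Matrix multiplication handles distances from a short range in [3], and distances are reduced modulo a small number in [15]. Rounding first and then checking the near-optimal candidates appears in [6], and listing several witnesses of a product in [10]. Our bound on near-ties is in the spirit of the analysis of exponential shifts [12] and of the winner gap in smoothed analysis [4], but allows the shifts to depend on earlier outcomes. Error budgets that grow with distance in a topological order are used in [5].

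**Organization.** Section 2 states the problem and our assumptions. Section 3 develops the algorithms, including the main result (Theorem 1), and examines how far they could be improved. Section 4 concludes.

## 2 Problem Definition

Number the tasks $1,\dots,n$ in topological order. Let $\mathcal P$ be a set of $m$ scenarios, let $d_{ip}$ be the duration of task $i$ in scenario $p$, and let $w>0$. Our algorithms do not use the signs of the durations. A maximum over an empty set is $-\infty$. The problem of [13] is:

$$\min_{t\ge0}\quad \sum_{j\in V,\,p\in\mathcal P}s_{jp}\tag{P}$$

$$\text{subject to}\quad s_{jp}=\max\Big\{t_j,\ \max_{(i,j)\in E}(s_{ip}+d_{ip})\Big\}\qquad j\in V,\ p\in\mathcal P\tag{1}$$

$$s_{jp}\le t_j+w\qquad j\in V,\ p\in\mathcal P\tag{2}$$

**The Optimal Solution.** Write $f_{ip}=s_{ip}+d_{ip}$ for the finish-times and $u_i=\max_p f_{ip}$. From now on, $(s,t)$ denotes the solution of the recursion

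$$t_j=\max\Big\{0,\ \max_{(i,j)\in E}u_i-w\Big\},\qquad s_{jp}=\max\Big\{t_j,\ \max_{(i,j)\in E}f_{ip}\Big\}.\tag{3}$$

This is the solution of [13], with negative release-times replaced by zero. We include a short proof of its optimality.

**Lemma 1 ([13]).** *The pair $(s,t)$ is feasible, and every feasible $(s',t')$ satisfies $s'\ge s$ and $t'\ge t$.*

*Proof.* Constraint (1) holds by definition, and (2) holds because $f_{ip}\le u_i\le t_j+w$ for every arc $(i,j)$. Let $(s',t')$ be feasible, and assume that $s'_{ip}\ge s_{ip}$ for all $i<j$ and all $p$. Then $t'_j\ge s'_{jp}-w\ge f_{ip}-w$ for every arc $(i,j)$ and every $p$. Hence $t'_j\ge t_j$, and (1) gives $s'_{jp}\ge s_{jp}$. ∎

**Random Durations.** Whenever we speak of expected time, the scenarios are independent draws of a random vector $D=(D_1,\dots,D_n)$. Let $\mathbb P_i$ denote probability conditional on $D_1,\dots,D_{i-1}$. For $\eta>0$ and $0\le q\le1$, call $D$ *$(\eta,q)$-regular* if there are cut-offs $\theta_i\in[-\infty,\infty]$, each a function of $D_1,\dots,D_{i-1}$, such that

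$$\mathbb P_i[D_i>\theta_i]\le q,\qquad \mathbb P_i[D_i\ge x+2\eta]\ge\tfrac12\,\mathbb P_i[D_i\ge x]\quad\text{for all real }x\le\theta_i.\tag{4}$$

A pair $(i,p)$ is *marked* if $d_{ip}$ exceeds the cut-off of task $i$ in scenario $p$. We use four cases.

- *Hazard rate at most $\lambda$.* This means that $\mathbb P_i[D_i\ge x+y]\ge e^{-\lambda y}\,\mathbb P_i[D_i\ge x]$ for all real $x$ and all $y\ge0$. It covers independent exponential and lognormal durations, gamma durations of shape at least one, and their shifts. Here (4) holds with $\theta_i=\infty$, $q=0$ and $\eta=\ln2/(2\lambda)$.
- *Normal durations.* Let $D$ be jointly normal, so that under $\mathbb P_i$ the duration $D_i$ is normal with some mean $\mu_i$ and standard deviation $\sigma_i$. Assume $\sigma_i\ge\sigma>0$. Put $\zeta=\sqrt{2\ln n}$ and $\theta_i=\mu_i+\zeta\sigma_i$. The standard normal hazard rate is increasing, and is at most $y+1$ at $y\ge0$. So the hazard rate of $D_i$ is at most $(\zeta+2)/\sigma$ up to $\theta_i+\sigma$. Thus (4) holds with $q=1/n$ and $\eta=\sigma\ln2/(2\zeta+4)$.
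- *Density at most $\phi$.* Let $D_i$ have density at most $\phi$ under $\mathbb P_i$, as for independent uniform or triangular durations. For any $0<q<1$, choose $\theta_i$ with $\mathbb P_i[D_i>\theta_i]=q$, and put $\eta=q/(4\phi)$. An interval of length $2\eta$ has probability at most $q/2$, which gives (4).
- *No assumption.* With $\theta_i=-\infty$, condition (4) holds for $q=1$ and any $\eta$, and all pairs are marked.

As in [13], the distribution is known, and we take the marks to be supplied with the sample. For independent durations, the cut-offs above are $n$ fixed numbers. For correlated ones, a sampler that inverts the conditional distribution functions obtains the marks as a by-product. The marks affect only the running time, never correctness.

**Cost of Computation.** Adding or comparing two times takes one step, and so does computing $\lfloor x/\eta\rfloor$ or its remainder modulo a given integer. Matrix products involve only integers of logarithmic length. The notation $\tilde O$ hides factors polylogarithmic in $nm$, and $n^{c+o(1)}$ means $O(n^{c'})$ for every fixed $c'>c$.

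Let $M(L,N)\ge L^2+LN$ be the time needed to multiply an $L\times L$ matrix by an $L\times N$ matrix. It is non-decreasing, and $M(L,cN)\le cM(L,N)$ for positive integers $c$. Define

$$\psi(\alpha,\beta)=\begin{cases}\alpha&\text{if }\beta\le\alpha/2,\\ \beta+\alpha^2/(4\beta)&\text{otherwise.}\end{cases}$$

This function is continuous and non-decreasing in $\alpha,\beta\ge0$. Extending the bound $\omega\le9/4$ on the matrix multiplication exponent [14], Uznański [17, Theorem 1.1] proved that

$$M(n^\alpha,n^\beta)\le n^{\alpha+\psi(\alpha,\beta)+o(1)}.\tag{5}$$

The bound holds uniformly for bounded $\alpha$ and $\beta$, since we can pad the dimensions to a sufficiently fine finite grid of exponents.

## 3 Faster Computation of Planned Release-Times

We begin by showing that few unmarked predecessors of a task finish close to the last one. We then split (3) into block updates, and find these few predecessors by matrix multiplication.

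**Near-Ties Are Rare.** Finish-times are dependent, even across scenarios, because the release-times are computed from the whole sample. The next lemma needs only that a start-time is determined by the durations of earlier tasks.

**Lemma 2.** *Let $h>0$ and $0<\rho<1$, and suppose that $\mathbb P_i[D_i\ge x+2h]\ge\rho\,\mathbb P_i[D_i\ge x]$ for all $i$ and all real $x\le\theta_i$. Fix a set $Q\subseteq V\times\mathcal P$, and let $Z$ count the unmarked pairs $e\in Q$ with $f_e>\max_{e'\in Q}f_{e'}-h$. Then $\mathbb P[Z>\ell]\le|Q|(1-\rho)^\ell$ for every integer $\ell\ge0$.*

*Proof.* Reveal all durations in lexicographic order of (task, scenario). By (3), the start-time $s_e$ of a pair $e=(i,p)$ is known before $d_e$ is revealed, and so is its cut-off $\theta_e$. Since scenarios are independent, $d_e$ then has the conditional law $\mathbb P_i$, evaluated at $d_{1p},\dots,d_{i-1,p}$.

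Fix $e_0\in Q$. For each later pair $e\in Q$, put $x_e=f_{e_0}-h-s_e$, which is also known before $d_e$ is revealed, and define

$$W_e=\begin{cases}0&\text{if }d_e\ge x_e+2h,\\ (1-\rho)^{-1}&\text{if }x_e\le d_e<x_e+2h\text{ and }x_e\le\theta_e,\\ 1&\text{otherwise.}\end{cases}$$

If $x_e>\theta_e$, then $W_e\le1$. Otherwise, let $\nu$ and $\nu'$ be the conditional probabilities of $d_e\ge x_e$ and of $d_e\ge x_e+2h$. As $\nu'\ge\rho\nu$, the conditional mean of $W_e$ is

$$1-\nu+\frac{\nu-\nu'}{1-\rho}\le1.$$

Hence the product $W(e_0)$ of all these factors has mean at most one.

Now suppose that $Z>\ell$ and that $e_0$ is the first pair counted by $Z$. Every $e\in Q$ has $f_e<f_{e_0}+h$, so no factor vanishes. Every later counted pair has $f_e>f_{e_0}-h$ and is unmarked. It therefore satisfies $x_e<d_e\le\theta_e$, and its factor is $(1-\rho)^{-1}$. Thus $W(e_0)\ge(1-\rho)^{-\ell}$. Markov's inequality and a union bound over $e_0$ finish the proof. ∎

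For tight tolerances, this already gives a nearly linear algorithm. It scans sorted lists and stops early, as in Spira's average-case algorithm for shortest paths [16].

**Proposition 1.** *If the hazard rate is at most $\lambda$, then $(s,t)$ can be computed without matrix multiplication in expected time $\tilde O(|E|+nm+ne^{2\lambda w})$. For $2\lambda w\le\ln m$ this is $\tilde O(|E|+nm)$.*

*Proof.* Process the tasks in order, and sort the $m$ finish-times of each processed task in decreasing order. For task $j$, compute $t_j$ by (3) and set every $s_{jp}$ to $t_j$. Then scan the list of each predecessor $i$ while $f_{ip}>t_j$, raising $s_{jp}$ where needed.

Apart from one entry per arc, each entry read is counted by $Z$ in Lemma 2, applied with $Q=\{i:(i,j)\in E\}\times\mathcal P$, $h=w$, $\rho=e^{-2\lambda w}$ and no marks. For $\ell=\lceil2\rho^{-1}\ln(nm)\rceil$ we obtain $\mathbb E[Z]\le\ell+|Q|^2e^{-\rho\ell}\le\ell+1$. Summing over $j$ gives the bound. ∎

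This bound is exponential in $w$. We next obtain one that grows at most linearly with $w$.

**Splitting the Network.** Append isolated, unmarked tasks so that $n\ge2$ is a power of two. To process an interval of tasks, split it into halves $I$ and $J$. Process $I$ recursively, pass its effect on to $J$, and then process $J$ recursively. We call the middle step an *update* of size $L=|I|=|J|$. There are $n/(2L)$ updates of each size $L=1,2,4,\dots,n/2$.

Within an update, let $\Gamma_j$ be the set of predecessors of $j\in J$ that lie in $I$. We ignore tasks with $\Gamma_j=\emptyset$. Put

$$U_j=\max_{i\in\Gamma_j}u_i,\qquad c_{jp}=\max\Big\{U_j-w,\ \max_{i\in\Gamma_j}f_{ip}\Big\}.\tag{6}$$

All release-times and start-times are initially zero. The update raises $t_j$ to at least $U_j-w$ and $s_{jp}$ to at least $c_{jp}$. Every arc $(i,j)$ belongs to exactly one update, which takes place after $i$ is processed and before $j$ is. By induction, the procedure computes (3).

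Except for finding the values $c_{jp}$, an update takes time $O(L^2+Lm)$. To find them we use *counting queries*. Given sets $A_j\subseteq I$ for $j\in J$, and $N$ further sets $S\subseteq I$, the product of the two incidence matrices gives every $|A_j\cap S|$ in time $O(M(L,N))$. If we replace each nonzero entry of the second matrix by its task number, the product gives the sum of the members of $A_j\cap S$. This identifies the member whenever there is exactly one.

**Marked Predecessors.** Let $X_p$ be the set of $i\in I$ for which $(i,p)$ is marked, and put

$$b_{jp}=\max\Big\{U_j-w,\ \max_{i\in\Gamma_j\cap X_p}f_{ip}\Big\}.$$

We compute these values by the method for Boolean min-plus products [1,7], keeping track of the number of marks.

**Lemma 3.** *For every integer $g\ge1$, all $b_{jp}$ can be computed in time $\tilde O\big(M(L,mg)+(L/g)\sum_p|X_p|\big)$.*

*Proof.* Sort each $X_p$ by increasing finish-time, and cut it into $g$ consecutive groups of size at most $\lceil|X_p|/g\rceil$. Counting queries for the sets $\Gamma_j$ and these $mg$ groups reveal, for each $(j,p)$, the last group of $X_p$ that meets $\Gamma_j$, if there is one. The maximum is attained in that group. Finding and scanning the group takes time $O(g+|X_p|/g)$. Since $Lmg\le M(L,mg)$, the bound follows. ∎

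**Unmarked Predecessors.** This is where stability helps. Only finish-times of at least $U_j-w$ matter in (6). That condition involves $i$, $j$ and $p$ together, so it cannot be built into either matrix. We relax it to one condition on $(i,j)$ and one on $(i,p)$:

$$A_j=\{i\in\Gamma_j: u_i\ge U_j-w\},\qquad Y_p=\{i\in I\setminus X_p: f_{ip}\ge u_i-w\}.$$

Call the members of $A_j\cap Y_p$ the *candidates* for $(j,p)$. Since $f_{ip}\le u_i\le U_j$ for all $i\in\Gamma_j$, we have the following.

**Observation 1.** *Every $i\in\Gamma_j\setminus X_p$ with $f_{ip}\ge U_j-w$ is a candidate for $(j,p)$. Every candidate satisfies $U_j-2w\le f_{ip}\le U_j$.*

Define the *cell* of a time $x$ as $\lfloor x/\eta\rfloor$. Let $z_{jp}$ be the highest cell in which a candidate for $(j,p)$ finishes, and let $T_{jp}$ be the set of candidates that finish in it. If there are no candidates, then $z_{jp}=-\infty$ and $T_{jp}=\emptyset$. By Observation 1,

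$$c_{jp}=\max\Big\{b_{jp},\ \max_{i\in T_{jp}}f_{ip}\Big\}.\tag{7}$$

From now on, let $K=\lceil2w/\eta\rceil+1$ and $\ell=2\log_2n$.

**Lemma 4.** *In time $\tilde O(M(L,mK))$ we can compute all $z_{jp}$ and $|T_{jp}|$, and list every $T_{jp}$ that has at most $\ell$ members.*

*Proof.* Partition each $Y_p$ into $K$ sets according to the cell of $f_{ip}$ modulo $K$, and make counting queries against the sets $A_j$. By Observation 1, the candidates for $(j,p)$ finish in the $K$ consecutive cells ending with $\lfloor U_j/\eta\rfloor$. These cells have distinct residues. We thus learn the number of candidates in each of them, and hence $z_{jp}$ and $|T_{jp}|$.

To list the sets, take the first $\ell\log_2n$ primes. For each such prime $\pi$ and each residue modulo $\pi$, repeat the queries using only the task numbers with that residue. This adds a polylogarithmic factor. Whenever exactly one member of $T_{jp}$ remains, we identify it.

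Suppose that $|T_{jp}|\le\ell$ and $i\in T_{jp}$. The product of the numbers $|i-i'|$ over $i'\in T_{jp}\setminus\{i\}$ is less than $n^\ell$, so it has fewer than $\ell\log_2n$ prime divisors. One of our primes does not divide it. For that prime, $i$ is the only member of $T_{jp}$ with its residue, and so it is identified. ∎

**The Resulting Algorithm.** Algorithm 1 evaluates (7) from these lists. If it needs a set $T_{jp}$ that was too large to be listed, it scans $\Gamma_j$ instead.

**Algorithm 1**

```
t_j ← 0 and s_jp ← 0 for all j, p
Process({1,…,n})
return (s,t)

procedure Process(H)
  if H = {i} then
    f_ip ← s_ip + d_ip for all p;  u_i ← max_p f_ip;  return
  split H into its first half I and its second half J
  Process(I)
  compute all U_j, then apply Lemmas 3 and 4
  for each j ∈ J with Γ_j ≠ ∅ do
    t_j ← max{t_j, U_j − w}
    for each scenario p do
      if z_jp < ⌊b_jp/η⌋ then c_jp ← b_jp
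      else if |T_jp| ≤ ℓ then compute c_jp by (7)
      else compute c_jp by (6), scanning Γ_j
      s_jp ← max{s_jp, c_jp}
  Process(J)
```

Let $\Phi(N)=\max_L\,(n/L)\,M(L,N)$, where $L$ ranges over the update sizes. By (5) and the monotonicity of $\psi$,

$$\Phi(n^\beta)\le n^{1+\psi(1,\beta)+o(1)}.\tag{8}$$

**Theorem 1.** *Algorithm 1 returns the optimal solution $(s,t)$ on every input. If the scenarios are drawn independently from an $(\eta,q)$-regular distribution and supplied with their marks, then for every network and every integer $g\ge1$ its expected running time is*

$$\tilde O\Big(\Phi\big(m(g+K)\big)+\frac{q\,n^2m}{g}\Big),\qquad K=\lceil2w/\eta\rceil+1.\tag{9}$$

*Proof.* If $z_{jp}<\lfloor b_{jp}/\eta\rfloor$, every candidate finishes before $b_{jp}$, so $c_{jp}=b_{jp}$. The other two branches evaluate (7) or (6). Every update is therefore exact, and the output is optimal by Lemma 1.

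In an update of size $L$ we have $\mathbb E|X_p|\le qL$. Lemmas 3 and 4 thus take expected time $\tilde O(M(L,m(g+K))+qL^2m/g)$. Multiplying by $n/(2L)$ and summing over $L$ gives (9). This covers all the work except the scans in the last branch.

Suppose that a scan occurs for $(j,p)$. Then $z_{jp}\ge\lfloor b_{jp}/\eta\rfloor$, so by (7) the value $c_{jp}$ lies in cell $z_{jp}$. Each of the more than $\ell$ members $i$ of $T_{jp}$ is unmarked and satisfies

$$f_{ip}>c_{jp}-\eta\ge\max_{i'\in\Gamma_j}f_{i'p}-\eta.$$

The set $Q=\Gamma_j\times\{p\}$ does not depend on the sample. By Lemma 2 with $h=\eta$ and $\rho=1/2$, the scan has probability at most $n2^{-\ell}=1/n$. It takes time $O(n)$, so its expected cost is $O(1)$. Each pair $(j,p)$ takes part in at most $\log_2n$ updates. All scans together therefore take expected time $O(nm\log n)$, which is within (9). ∎

**Corollary 1.** *Let $m=n^k$ for a fixed $k>0$. The optimal solution $(s,t)$ can be computed within the following bounds. In (a) and (b), the scenarios are drawn independently and supplied with their marks, and the time is expected. In (c) and (d), it is worst-case.*

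*(a) Suppose that the hazard rate is at most $\lambda$ and $\lambda w\le n^{o(1)}$, or that the durations are jointly normal with conditional standard deviations at least $\sigma$ and $w/\sigma\le n^{o(1)}$. The time is $n^{2+o(1)}$ for $k\le1/2$, and $mn^{1+1/(4k)+o(1)}$ for $k\ge1/2$.*

*(b) Suppose that the density is at most $\phi$ and $\phi w\le n^{o(1)}$. The time is $O(n^{2.465})$ for $k=1$, and $mn^{4/3+1/(6k)+o(1)}$ for $k\ge1$.*

*(c) If the durations and $w$ are integers and $w\le n^{o(1)}$, the bounds of (a) hold.*

*(d) For every sample and every $w$, the time is $O(n^{2.589})$ for $k=1$, and $mn^{3/2+1/(8k)+o(1)}$ for $k\ge1$.*

*Proof.* (a) Section 2 gives $q\le1/n$ and $K\le n^{o(1)}$. Take $g=1$ and apply (8).

(b) Take $q=n^{-\gamma}$, $\eta=q/(4\phi)$ and $g=\lceil n^\gamma\rceil$, where $\gamma>0$. Then $K\le n^{\gamma+o(1)}$, and the exponent of $n$ in (9) is at most

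$$\max\Big\{1+k+\gamma+\frac1{4(k+\gamma)},\ \ 2+k-2\gamma\Big\}+o(1).\tag{10}$$

For $k=1$ and $\gamma=0.2676$, both terms are below $2.4649$. For general $k$, take $\gamma=1/3-1/(12k)$.

(c) Use no marks and $\eta=1$. All finish-times are integers, so $c_{jp}=\max\{U_j-w,z_{jp}\}$. No lists or scans are needed, and Lemma 4 gives total time $\tilde O(\Phi(m(2w+1)))$.

(d) Mark every pair, so that $c_{jp}=b_{jp}$. Lemma 3 alone gives time $\tilde O(\Phi(mg)+n^2m/g)$. For $g=\lceil n^\gamma\rceil$, the exponent is (10) with its second term replaced by $2+k-\gamma$. For $k=1$ and $\gamma=0.4115$, both terms are below $2.5887$. For general $k$, take $\gamma=1/2-1/(8k)$. ∎

**Near-Optimal Release-Times for Any Sample.** Without assumptions on the sample, the sets $T_{jp}$ may all be large. We can avoid them by rounding up to the end of a cell, but the errors then accumulate along paths. However, a path has at most $n/L$ arcs in updates of size $L$. So we can round coarsely in the large updates and treat the small ones exactly.

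**Theorem 2.** *For every sample, every $w>0$ and every $0<\varepsilon\le1$, we can deterministically compute feasible release-times $t'$ such that every release-time and every realized start-time in the sample exceeds its value in $(s,t)$ by at most $\varepsilon w$. The time is $O(n^{2.396}/\varepsilon)$ for $m=n$, and $mn^{4/3+1/(9k)+o(1)}/\varepsilon$ for $m=n^k$ with fixed $k\ge1$.*

*Proof.* Fix $0<\alpha_0<1$ and put $\eta_L=\varepsilon wL/(n\log_2n)$. Run the same recursion, and call the computed values $(s',t')$. In each update, $U_j$ and $c_{jp}$ now refer to (6) evaluated on the computed finish-times.

If $L\le n^{\alpha_0}$, mark every pair and compute $c_{jp}$ exactly by Lemma 3, with $g=\lceil n^{1-\alpha_0}\rceil$. Otherwise, use no marks, apply Lemma 4 with cell width $\eta_L$, and replace $c_{jp}$ by

$$\hat c_{jp}=\max\big\{U_j-w,\ \min\{U_j,\ (z_{jp}+1)\eta_L\}\big\}.$$

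By (7) and $c_{jp}\le U_j$,

$$c_{jp}\le\hat c_{jp}\le\min\{U_j,\ c_{jp}+\eta_L\}.\tag{11}$$

In the exact updates, (11) holds with $\hat c_{jp}=c_{jp}$.

It follows from (6) and (11) that $0\le t'_j\le s'_{jp}\le t'_j+w$, and that $s'_{jp}\ge s'_{ip}+d_{ip}$ for every arc. By induction, the start-times obtained from $t'$ through (1) are at most $s'$. Hence $t'$ is feasible.

To bound the error, put $\Delta_j=\sum_L\eta_L\lfloor(j-1)/L\rfloor$, summing over the $\log_2n$ update sizes. Then $0\le\Delta_j\le\varepsilon w$. If $i\in I$ and $j\in J$ in an update of size $L$, then $\lfloor(j-1)/L\rfloor=\lfloor(i-1)/L\rfloor+1$, so $\Delta_j\ge\Delta_i+\eta_L$.

Assume that $s'_{ip}\le s_{ip}+\Delta_i$ for all $i<j$ and all $p$. The finish-times that an update of size $L$ uses for $j$ are then too large by at most $\Delta_j-\eta_L$. By (3), (6) and (11), the update contributes at most $t_j+\Delta_j$ to $t'_j$, and at most $s_{jp}+\Delta_j$ to $s'_{jp}$. Thus $t'_j\le t_j+\Delta_j$ and $s'_{jp}\le s_{jp}+\Delta_j$ for all $j$ and $p$.

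Last, we bound the time. By Lemma 3 and (5), the exact updates together have exponent at most

$$\max\{1+\psi(\alpha_0,k+1-\alpha_0),\ \ k+2\alpha_0\}+o(1).\tag{12}$$

A rounded update of size $L=n^\alpha$ has $K=O(n^{1-\alpha}\log n/\varepsilon)$. All updates of this size take time $n^{1+\psi(\alpha,k+1-\alpha)+o(1)}/\varepsilon$, where

$$1+\psi(\alpha,k+1-\alpha)=2+k-\alpha+\frac{\alpha^2}{4(k+1-\alpha)}.$$

For $k\ge1$ and $0\le\alpha\le1$, the derivative in $\alpha$ is at most $-1+\frac12+\frac14<0$. Since $\alpha>\alpha_0$, the rounded updates also obey (12), apart from the factor $1/\varepsilon$. For $k=1$ and $\alpha_0=0.6979$, both terms of (12) are below $2.3959$. For general $k$, take $\alpha_0=2/3$. ∎

**Room for Improvement.** Matrix products remain hidden in (P) even under our assumptions on the durations. The following reductions concern algorithms that return both $s$ and $t$, as Algorithm 1 and the algorithm of [13] do. The second represents each small matrix entry by its own node, a familiar device in reductions to shortest paths [1,8].

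**Proposition 2.** *Let $m\ge n$ be polynomial in $n$. Each of the following products can be obtained, with error probability $O(1/n)$ and additional time $\tilde O(nm)$, from the solution $(s,t)$ of one instance with $\tilde O(n)$ tasks and $\tilde O(m)$ independently drawn scenarios.*

*(i) The Boolean product of an $n\times n$ matrix $A$ and an $n\times m$ matrix $B$. The instance has hazard rate at most $1$ and $w=O(\log n)$.*

*(ii) The product $C_{j\kappa}=\max_i(A_{ji}+B_{i\kappa})$ of an $n\times r$ matrix $A$ and an $r\times m$ matrix $B$ with entries in $\{1,\dots,r\}$, where $r=\lfloor n^{1/3}\rfloor$. The instance has density at most $1$ and $w=3$.*

*Proof.* Every task has an independent noise variable $\xi$, exponential with mean one in (i) and uniform on $[0,1]$ in (ii). Task 1 is isolated and its duration is its noise. We divide its range into $m$ equally likely intervals, so that it selects a uniformly random column $\kappa$ of $B$. The other tasks are sources and $n$ sinks. The duration of a sink is its noise, and that of a source is its noise plus a non-negative shift determined by $\kappa$. The conditional distributions therefore have the required form.

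Draw $m'=\lceil2m\ln m\rceil$ scenarios. Every column is selected at least once, except with probability at most $1/m$. If no source takes longer than $w$, then $t=0$, and each sink starts at the largest duration of its predecessors, or at zero if it has none.

For (i), let $R=2\ln(nm')$ and $w=2R$. Source $i$ has shift $RB_{i\kappa}$, and precedes sink $j$ if $A_{ji}=1$. Except with probability at most $1/(nm')$, all source noises are below $R$. Then $s_{jp}\ge R$ exactly when entry $(j,\kappa)$ of the product is one, where $\kappa$ is the column selected in scenario $p$.

For (ii), create $R=\lceil2r\ln(nm')\rceil$ sources for each $(i,v)\in\{1,\dots,r\}^2$, all with shift $(v+B_{i\kappa})/r$. They precede sink $j$ if $v=A_{ji}$. This gives $O(n\log n)$ tasks and $\tilde O(n^{5/3})$ arcs, and all durations are at most 3. Except with probability at most $r^2m'(1-1/r)^R\le1/(nm')$, every group of $R$ sources has a noise above $1-1/r$ in every scenario. Then $C_{j\kappa}-1<r(s_{jp}-1)\le C_{j\kappa}$, which determines $C_{j\kappa}$. ∎

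For $m=n$, the time in Corollary 1(a) is $n^{\omega+o(1)}$ whatever the value of $\omega$, because $(n/L)M(L,n)\le(n/L)^2M(L,L)$. By (i), a smaller exponent for bounded hazard rates would give Boolean matrix multiplication an exponent below $\omega$. The product in (ii) takes time $O(mn^{4/3})$ by direct evaluation, which explains the limiting exponent in Corollary 1(b). We do not claim that this exponent is optimal, since min-plus products are now known to admit polynomial savings over direct evaluation [2].

## 4 Conclusion

The stability constraint confines the relevant finish-times to a short window, and for regular distributions few unmarked predecessors compete for last place in that window. We used these two facts to improve the $O(n^2m)$ bound of [13]. For $m=n$ independent scenarios, hazard rate at most $\lambda$ and $\lambda w\le n^{o(1)}$, the exact optimum takes expected time $n^{9/4+o(1)}$. For arbitrary samples of that size, the optimum takes time $O(n^{2.589})$, and feasible release-times within $\varepsilon w$ of it take time $O(n^{2.396}/\varepsilon)$.

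**Future Work.** We do not reach matrix multiplication time for independent uniform durations, as used in the example of [13]. Proposition 2(ii) relies on correlated durations, so it does not stand in the way. It is also open whether the approximation of Theorem 2 can be computed in matrix multiplication time. Finally, the algorithms behind (5) are not practical. It would be useful to test Proposition 1, and Algorithm 1 with ordinary matrix libraries, on large project networks.
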